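# Sharp bounds on Jacobian reuse for singular nonlinear equations under an error bound along the Newton homotopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified Levenberg-Marquardt (LM) methods spend extra function values in order to evaluate fewer Jacobians. We determine how much this exchange can save, in the worst case, before the region of fast local convergence is reached. We consider $n$ equations in $n$ unknowns with a Lipschitz Jacobian. Along the Newton homotopy, a uniform local error bound is assumed to hold and the Jacobian is assumed to have rank $n-c$, where $1\le c\le n/2$. A Jacobian is counted as $n$ function values, and arithmetic is exact. Let $n$ be large, and let the scaled initial residual $h$ be at least a constant multiple of $\log(n/c)$. We prove that the optimal cost is of order $nh$ for deterministic methods and of order $nh/\log(n/c)$ for randomized methods. Thus, already for rank $n-1$, no deterministic method improves on LM continuation with a new Jacobian at every step by more than a constant factor. The randomized bound is attained by a new algorithm that nests modified LM steps and adds random search directions.

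## 1. Introduction

Jacobians account for much of the cost of the Levenberg-Marquardt (LM) method [14, 17], and many of its variants use each Jacobian more than once. We ask how much such variants can save on the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ has a Jacobian $J(x)$ that is singular at the solutions. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the LM step is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k. \tag{1.2}$$

Yamashita and Fukushima [22] and Fan and Yuan [11] proved quadratic convergence for suitable $\lambda_k$ when $\|F\|$ provides a local error bound. (All norms are 2-norms, and $\log$ is the natural logarithm.) Fan [8] added the step

$$\hat d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(x_k+d_k), \tag{1.3}$$

which needs no new Jacobian, and obtained cubic convergence. Further steps of this kind were studied in [9], and a line search along $\hat d_k$ in [10].

These convergence orders describe only the end of a run. In [10], whole runs are compared by the total cost

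$$\mathrm{NT}=\mathrm{NF}+n\cdot\mathrm{NJ}, \tag{1.4}$$

where NF and NJ count function and Jacobian evaluations. The test problems there have rank $n-1$ or $n-2$ at the solution and are also started far from it. This raises the question of how small NT can be made for singular systems, by any method, when the starting point is not close to a solution.

The known global results are expressed through

$$h=L\|F(x_0)\|/\sigma^2,$$

where $L$ is the Lipschitz constant of $J$ and $\sigma$ is a regularity constant. For uniformly nondegenerate systems, Nesterov [19] showed that $O(h)$ Jacobians suffice to reach the region of quadratic convergence. Yudin and Gasnikov [23] proved a matching lower bound. It uses a single equation, and it applies to methods whose evaluations stay in the span of the Jacobian rows seen so far. The methods in [7, 15] reuse a Hessian or a Gram matrix, but need a new gradient at every step. For linear systems, Dereziński, Epperly and Meyer [6] showed that order $n$ products with the matrix are necessary when its transpose is unavailable. This corresponds to the cost of one Jacobian.

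We answer the question for systems that satisfy a uniform local error bound along the Newton homotopy and have rank $n-c$ there (Assumption 2.1). For large $n$, $1\le c\le n/2$ and $h\ge C\log(n/c)$, the least worst-case value of NT needed to reach $\|F(x)\|\le\sigma^2/(20L)$ is of order

$$nh\quad\text{for deterministic methods},\qquad \frac{nh}{\log(n/c)}\quad\text{for randomized methods}. \tag{1.5}$$

The lower bounds allow arbitrary evaluation points and arbitrary computations, and they hold for arbitrarily large $h$ in a fixed dimension. On this class, therefore, the methods of [8–10] and deterministic quasi-Newton or Newton-Krylov methods cannot save more than a constant factor in the worst case. Randomized methods can, and the corank determines by how much.

Our algorithm applies the correction (1.3) recursively. For linear models this is the Schulz iteration [20], which also underlies Ulm's method [21]. Singularity makes the recursion fail on a subspace of small dimension, and we repair the failure with random directions, as in the range finders of [12].

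The lower bounds use hidden paths and cutoff functions in the spirit of [4, 13], and the hidden random matrix technique of [3, 6]. We apply that technique to products of rotations with the Hua-type distributions studied by Neretin [18]. The main new ingredient is Lemma 3.6, which shows how a few missing columns obstruct the inversion of such a product.

Section 2 presents the algorithm and bounds its cost. Section 3 proves the lower bounds and completes the proof of (1.5). Section 4 discusses the scope of the results.

## 2. The randomized modified Levenberg-Marquardt algorithm

### 2.1. The motivation

Put $H=\|F(x_0)\|>0$ and $g_t=(1-t/H)F(x_0)$ for $0\le t\le H$. The Newton homotopy [1] consists of the systems $F(x)=g_t$.

**Assumption 2.1.** *(a) $\|J(y)-J(x)\|\le L\|y-x\|$ for all $x,y\in R^n$.*

*(b) There are $\sigma>0$ and nonempty closed sets $X_t\subset\{x\mid F(x)=g_t\}$, with $x_0\in X_0$, such that for all $t,t'\in[0,H]$,*

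$$\operatorname{dist}(x,X_{t'})\le|t-t'|/\sigma\qquad\text{if }x\in X_t, \tag{2.1}$$

$$\|F(x)-g_t\|\ge\sigma\operatorname{dist}(x,X_t)\qquad\text{if }\operatorname{dist}(x,X_t)\le\sigma/L. \tag{2.2}$$

*(c) $\operatorname{rank}J(x)=n-c$ on every $X_t$.*

Condition (2.2) is the local error bound, imposed uniformly in $t$. For its relation to constant rank, see [2].

Let $\mathcal E(n,c,h)$ be the class of problems that satisfy Assumption 2.1 and $LH/\sigma^2\le h$. A *deterministic method* knows $n,c,h,\sigma,L,x_0$. It chooses each evaluation of $F$ or $J$, and finally its output, as a measurable function of the previous answers. A *randomized method* may also use random numbers. A method *succeeds* if its output satisfies

$$\|F(x)\|\le\sigma^2/(20L).$$

Replacing $F$ by $(L/\sigma^2)F(x_0+\sigma x/L)$ makes $\sigma=L=1$ and $H\le h$. We use this normalization throughout Section 2.

Fix $\lambda=1/100$ and $0<\Delta\le1/20$. Call $x$ a *$\Delta$-point for $t$* if $\|F(x)-g_t\|\le\Delta$ and $\operatorname{dist}(x,X_t)\le\Delta$.

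**Lemma 2.2.** *Under Assumption 2.1, let $x$ be a $\Delta$-point for $t$, and let $|t'-t|\le\Delta$. Put $J=J(x)$, $v=g_{t'}-F(x)$ and*

$$\varphi(d)=\|v-Jd\|^2+\lambda\|d\|^2. \tag{2.3}$$

*(a) There is a subspace $\mathcal W(x)$ of codimension $c$ on which $\|Jw\|\ge\frac34\|w\|$.*

*(b) There is $d^*$ with $\|d^*\|\le2\Delta$ and $\|v-Jd^*\|\le2\Delta^2$.*

*(c) If $\varphi(d)\le0.16\Delta^2$, then*

$$\|d\|\le4\Delta,\qquad\|F(x+d)-g_{t'}\|\le\Delta. \tag{2.4}$$

*Whenever (2.4) holds, $x+d$ is a $\Delta$-point for $t'$.*

*Proof.* (a) Let $\bar x\in X_t$ be nearest to $x$, and put $\mathcal W(x)=(\ker J(\bar x))^\perp$. For a unit vector $w\in\mathcal W(x)$, let $y_s\in X_t$ be nearest to $\bar x+sw$. Since $\|y_s-\bar x\|\le2s$, the vectors $(y_s-\bar x)/s$ have a limit point $w'$ as $s\downarrow0$. From $F(y_s)=F(\bar x)$ we get $w'\in\ker J(\bar x)$. Hence (2.2) gives $\|J(\bar x)w\|\ge\|w-w'\|\ge1$. Now use $\|J-J(\bar x)\|\le\Delta$.

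(b) By (2.1), there is $d^*$ with $x+d^*\in X_{t'}$ and $\|d^*\|\le2\Delta$. Taylor's formula gives the second inequality.

(c) We have $\|d\|\le4\Delta$ and $\|v-Jd\|\le0.4\Delta$, so the new residual is at most $0.4\Delta+8\Delta^2\le\Delta$. If (2.4) holds, then $\operatorname{dist}(x+d,X_{t'})\le6\Delta\le1$, and (2.2) applies. □

Since $\varphi(d^*)\le0.05\Delta^2$, the LM step that minimizes (2.3) satisfies (2.4). Taking $\Delta=1/20$ and advancing $t$ by $\Delta$ at each step gives *plain LM continuation*, which succeeds with

$$\mathrm{NT}\le(n+1)\lceil20h\rceil. \tag{2.5}$$

From its output, the LM method with $\lambda_k=\|F_k\|^2$ satisfies $\|F_{k+1}\|\le2\|F_k\|^2$, by the same estimates. Our tolerance thus marks the end of the global phase.

To save Jacobians, let $S$ be an approximate inverse of an earlier Jacobian. The analogues of (1.2) and (1.3) for the model $Jd=v$ are $d=Sv$ and $\hat d=S(v-Jd)$. Their sum is $S^+v$, where

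$$S^+=S(2I-JS),\qquad I-JS^+=(I-JS)^2. \tag{2.6}$$

We can use $S^+$ in place of $S$ at later iterates. A product with $J$ costs one function value, by a finite difference, so each repetition roughly doubles the cost of a step.

If $J$ is singular, $I-JS$ is never small. We will see that it is small on a subspace whose codimension also roughly doubles at each repetition. Random search directions compensate for the remaining dimensions.

### 2.2. The algorithm

Let $\nu=n/c$ be larger than a suitable absolute constant $\nu_0$, and set

$$\Delta=\nu^{-1/3},\quad M=\Big\lfloor\frac1{32\Delta}\Big\rfloor,\quad m=\Big\lfloor\frac{\log_2\nu}8\Big\rfloor,\quad\ell=\lceil\log_2\nu\rceil,\quad Q=\lceil\sqrt{nc}\,\rceil.$$

**Algorithm 2.3** (Algorithm RMLM).

*Step 1.* Evaluate $F(x_0)$. Put $t_i=\min\{i\Delta,H\}$ for $i\ge0$, and set $k:=0$.

*Step 2.* If $t_k=H$, output $x_k$ and stop. If $mM$ divides $k$, evaluate $J_k$ and set

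$$S:=(J_k^TJ_k+\lambda I)^{-1}J_k^T,\qquad P:=(J_k^TJ_k+I)^{-1/2}.$$

Otherwise, if $M$ divides $k$, update $S:=S(2I-J_kS)$.

*Step 3.* Put $v=g_{t_{k+1}}-F_k$, $E=I-J_kS$ and $\hat S=S(I+E+\cdots+E^{\ell-1})$.

*Step 4.* Draw $\Omega\in R^{n\times Q}$ with independent standard normal entries. Let $d$ minimize $\|v-J_kd\|^2+\lambda\|d\|^2$ over the column space of

$$\big[\hat Sv,\ \ \hat S\Omega,\ \ (I-\hat SJ_k)P\Omega\big]. \tag{2.7}$$

*Step 5.* If (2.4) fails for $x=x_k$ and $t'=t_{k+1}$, return to Step 4. Otherwise set $x_{k+1}=x_k+d$ and $k:=k+1$, and go to Step 2.

The updated matrices $S$, and the matrices $E$ and $\hat S$, are never formed. They are applied to vectors recursively. Unless $J_i$ was evaluated in Step 2, each product $J_iw$ is replaced by $(F(x_i+\eta w)-F_i)/\eta$, where $\eta>0$ is chosen as in the proof of Lemma 2.5. After $j$ updates, one application of $S$ uses $2^j-1$ such products.

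### 2.3. The global complexity

By Lemma 2.2(c), every $x_k$ is a $\Delta$-point for $t_k$.

For a matrix $A$, let $|A|_\rho$ be the least $\varepsilon$ such that $\|Aw\|\le\varepsilon\|w\|$ on some subspace of codimension at most $\rho$. This is the $(\rho+1)$st singular value, and $|AB|_{\rho+\rho'}\le|A|_\rho|B|_{\rho'}$.

**Lemma 2.4.** *Under Assumption 2.1, if $S$ has been updated $j$ times since the last Jacobian evaluation, then the matrix $E$ in Step 3 satisfies $|E|_{(3\cdot2^j-1)c}\le1/2$.*

*Proof.* Let $z$ be the iterate at which $S$ was last set or updated, and put $\rho_j=(3\cdot2^j-2)c$. We prove by induction that

$$|I-J(z)S|_{\rho_j}\le1/4. \tag{2.8}$$

For $j=0$ the matrix is $\lambda(J(z)J(z)^T+\lambda I)^{-1}$, and (2.8) follows from Lemma 2.2(a).

Suppose that (2.8) holds, and intersect the corresponding subspace with $\{w\mid Sw\in\mathcal W(z)\}$. On the intersection, $\|Sw\|\le\frac43\cdot\frac54\|w\|\le2\|w\|$. Therefore

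$$|I-J(x)S|_{\rho_j+c}\le1/2\qquad\text{if }\|x-z\|\le1/8.$$

As $4\Delta M\le1/8$, this applies to $z$ and to the next $M$ iterates, which proves the assertion about $E$. At the next update, (2.6) gives (2.8) with index $2(\rho_j+c)=\rho_{j+1}$. □

**Lemma 2.5.** *Under Assumption 2.1, if $\nu\ge\nu_0$, then each trial in Step 4 passes the test in Step 5 with conditional probability at least $1/2$.*

*Proof.* Write $J=J_k$ and $\mathcal W=\mathcal W(x_k)$, and suppose first that all products are exact. We have $I-J\hat S=E^\ell$. By Lemma 2.4, there is a subspace $\mathcal N$ of codimension at most $\ell(3\cdot2^m-1)c$ on which $\|E^\ell w\|\le\|w\|/\nu$. Define

$$\mathcal N_1=\{w\in\mathcal N\mid\hat Sw\in\mathcal W\},\qquad\mathcal N_2=\{w\mid JPw\in\mathcal N,\ (I-\hat SJ)Pw\in\mathcal W\}.$$

These subspaces do not depend on $\Omega$. Their codimensions are at most $3c\ell\nu^{1/8}\le Q/16$. Let the columns of $V_i$ be an orthonormal basis of $\mathcal N_i^\perp$.

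We use the following bound [5, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the inequalities

$$\sigma_{\max}\le\sqrt a+\sqrt b+t,\qquad\sigma_{\min}\ge\sqrt a-\sqrt b-t \tag{2.9}$$

fails with probability at most $e^{-t^2/2}$. Take $t=\sqrt Q/4$. With probability at least $1-3e^{-Q/32}\ge1/2$, we have $\|\Omega\|\le\frac94\sqrt n$ and $\sigma_{\min}(V_i^T\Omega)\ge\sqrt Q/2$ for $i=1,2$. Assume that this event occurs.

Take $d^*$ from Lemma 2.2(b), and put $r=v-Jd^*$ and $e=P^{-1}d^*$. The last Jacobian was evaluated within distance $m/8$ of $x_k$, and $\|v\|\le2\Delta$. Hence

$$\|JP\|\le2m,\qquad\|e\|\le\|d^*\|+\|Jd^*\|+\tfrac m8\|d^*\|\le5m\Delta.$$

Set

$$\omega_1=\Omega(V_1^T\Omega)^\dagger V_1^Tr,\qquad\omega_2=\Omega(V_2^T\Omega)^\dagger V_2^Te,$$

where $\dagger$ denotes the pseudoinverse. With $\gamma=5\nu^{1/4}$, we have

$$r-\omega_1\in\mathcal N_1,\quad e-\omega_2\in\mathcal N_2,\quad\|\omega_1\|\le\gamma\|r\|,\quad\|\omega_2\|\le\gamma\|e\|.$$

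The vector $d^\circ=\hat Sv-\hat S\omega_1+(I-\hat SJ)P\omega_2$ lies in the search space. Direct calculation gives

$$v-Jd^\circ=\omega_1+E^\ell\big(JP(e-\omega_2)+r-\omega_1\big), \tag{2.10}$$

$$d^\circ-d^*=\hat S(r-\omega_1)-(I-\hat SJ)P(e-\omega_2)\in\mathcal W. \tag{2.11}$$

The argument of $E^\ell$ in (2.10) belongs to $\mathcal N$. Since $\gamma\Delta=5\nu^{-1/12}$, for large $\nu$ we obtain

$$\|v-Jd^\circ\|\le2\gamma\Delta^2+\nu^{-1}(1+\gamma)(10m^2\Delta+2\Delta^2)\le\Delta/10.$$

By (2.11), $\|d^\circ-d^*\|\le\frac43(\Delta/10+2\Delta^2)\le\Delta$. Thus $\|d^\circ\|\le3\Delta$ and $\varphi(d^\circ)\le0.1\Delta^2$.

It remains to allow for finite differences. The error in $J_iw$ is at most $\eta\|w\|^2/2$. The last evaluated Jacobian and the Lipschitz condition give computable bounds on all the matrices involved. So $\eta$ can be chosen to compute (2.7) to any prescribed accuracy.

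The coefficient vector of $d^\circ$ has norm at most $1+2(\|r\|+\|e\|)/\sqrt Q\le2$. We can therefore ensure that the computed search space contains a vector with $\varphi\le0.11\Delta^2$. Next, compute the product of $J$ with an orthonormal basis of this space, with error at most $10^{-3}$ in norm. Since $\|d\|\le10\sqrt{\varphi(d)}$, this changes $\sqrt\varphi$ on the space by a relative error of at most $10^{-2}$. The computed minimizer then has $\varphi\le0.16\Delta^2$, and Lemma 2.2(c) applies. □

**Theorem 2.6.** *If $c\ge1$ and $\nu=n/c\ge\nu_0$, then Algorithm RMLM succeeds with probability one on every problem in $\mathcal E(n,c,h)$. For an absolute constant $C$,*

$$\mathrm{NJ}\le1+\frac{Ch}{\log\nu},\qquad\mathbb E\,\mathrm{NF}\le C(1+h)\,n\,\nu^{-1/24}\log\nu.$$

*Proof.* There are $\lceil H/\Delta\rceil$ iterations, so $\mathrm{NJ}\le1+h/(\Delta mM)\le1+64h/m$. Each trial uses $O(Q\ell2^m)$ function values, and the expected number of trials per iteration is at most two. Finally,

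$$Q\ell2^m/\Delta=O(n\nu^{-1/2+1/8+1/3}\log\nu).\qquad\square$$

## 3. Lower bounds on the total cost

We first build nonlinear systems from chains of linear problems, and use them to settle the deterministic case. We then construct linear problems that are hard for randomized methods. Throughout this section, $n$ is sufficiently large, $1\le c\le n/2$, and

$$p=\lfloor n/8\rfloor,\qquad q=n-c-p-1.$$

In particular, $q-2\ge n/4$.

### 3.1. Construction of the hard systems

Let $p\le N\le p+c$, and fix a unit vector $b\in R^N$.

**Definition 3.1.** A *gate of length $T$* consists of matrices $A_0,\dots,A_T\in R^{N\times p}$ and a vector $u\in R^p$ such that

- $A_0=(I,0)^T$, $A_Tu=b$ and $7/8\le\|u\|^2\le1$;
- every convex combination of two consecutive matrices has its singular values in $[1/2,2]$.

A *label* is a vector in $\{0,1\}^q$ with exactly one nonzero entry among its first $q-2$ entries.

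Take $K$ gates of length $T$, and labels $a_1,\dots,a_K$. Put

$$D=2T+3,\qquad H=KD+2,\qquad z^*=2\pi(a_1+\cdots+a_K).$$

Fix a smooth nondecreasing function $s$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. The map $\Gamma(y)=(1-s(\|y\|^2-1))y$ satisfies $\|\Gamma(y)\|\le2$, and it is the identity near the unit ball.

The unknown is $x=(\tau,y,z,w)\in R\times R^p\times R^q\times R^c$, and $x_0=0$. The *$j$th slab* is the set where $\theta=\tau-(j-1)D$ lies in $[0,D)$. There we use the data of the $j$th gate to define

$$A(\theta)=A_0+\sum_{k=1}^T\big[s(\theta-k+1)-s(\theta-D+k)\big](A_k-A_{k-1}),$$

$$\beta(\theta)=s(\theta-T)-s(\theta-T-2),\qquad\omega(\theta)=s(\theta-T-1).$$

Thus $A(\theta)$ moves from $A_0$ to $A_T$, stays there for $T\le\theta\le T+3$, and returns. With the sine taken componentwise, put

$$F^{(2)}=A(\theta)\Gamma(y)-\beta(\theta)b,$$

$$F^{(3)}=\sin z+s(\langle u,\Gamma(y)\rangle)\big[\sin(z-2\pi\omega(\theta)a_j)-\sin z\big].$$

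Outside the slabs, put $F^{(2)}=A_0\Gamma(y)$ and $F^{(3)}=\sin z$. These formulas agree near the slab boundaries.

Finally, with $\tau'=\tau-KD$ and $\varrho(\tau')=\int_0^{\tau'}s$, let

$$F^{(1)}=H-\tau+\varrho(\tau')\Big[1-\big(1-s(\|z-z^*\|^2)\big)\big(1-s(\tau'-2)\big)\Big].$$

Our system is

$$F=(F^{(1)},F^{(2)},F^{(3)},0), \tag{3.1}$$

where the last block has $p+c-N$ components. Let $F^\circ$ be the same map with $F^{(1)}$ replaced by $H-\tau+\varrho(\tau')$. This function is at least $5/4$, because $\varrho(\tau')\ge\tau'-3/4$.

We will use two immediate properties.

**(P1)** Near a point with $\|z-z^*\|\ge1$, we have $F=F^\circ$ and hence $\|F\|\ge5/4$.

**(P2)** An evaluation of $F^\circ$ or its Jacobian does not depend on $a_j$, unless the point lies in the $j$th slab and $\langle u,\Gamma(y)\rangle\ge1/4$. In that case we say that the evaluation *opens* the gate.

**Lemma 3.2.** *There are absolute constants $L\ge1\ge\sigma>0$ for which (3.1) satisfies Assumption 2.1, and $\|F(0)\|=H$.*

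*Proof.* The first two derivatives of $A$, $\Gamma$ and the cutoff functions have absolute bounds. So do those of $z\mapsto\sin z$ in the Euclidean norm. Also $\|a_j\|\le\sqrt3$, and $\varrho(\tau')(1-s(\tau'-2))$ has compact support. Hence $\|F''\|$ has an absolute bound $L\ge1$.

Define a path by $\tau=t$ and

$$y(t)=\beta(\theta)u,\qquad z(t)=2\pi\big(a_1+\cdots+a_{j-1}+\omega(\theta)a_j\big)$$

in the $j$th slab, and by $(y(t),z(t))=(0,z^*)$ for $KD\le t\le H$. Let $X_t=\{(t,y(t),z(t))\}\times R^c$.

For $\theta\in[T+1,T+2]$ we have $y(t)=u$, so the cutoff in $F^{(3)}$ equals $1$ near the path. For other $\theta$, the function $\omega$ is locally $0$ or $1$. Therefore, near $X_t$,

$$F=\big(H-\tau,\ A(\theta)y-\beta(\theta)b,\ \sin(z-2\pi\omega(\theta)a_j),\ 0\big),$$

with $A=A_0$ and $\beta=\omega=0$ outside the slabs. Thus $F=(H-t,0,0,0)=g_t$ on $X_t$.

There the Jacobian maps $(\dot\tau,\dot y,\dot z,\dot w)$ to

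$$(-\dot\tau,\ A(\theta)\dot y+\dot\tau r_1,\ \dot z+\dot\tau r_2,\ 0),$$

where $r_1$ and $r_2$ have absolute bounds. It has rank $n-c$, and this image has norm at least $2\sigma\|(\dot\tau,\dot y,\dot z)\|$ for an absolute $\sigma\in(0,1]$. Taylor's formula gives (2.2). Differentiating $F=g_t$ along the path bounds its speed by $1/(2\sigma)$, which gives (2.1). □

Consequently, for an absolute constant $C$ and every $h\ge CT$, we can choose

$$K\ge h/(CT) \tag{3.2}$$

so that (3.1) belongs to $\mathcal E(n,c,h)$. By (P1), a successful output must satisfy $\|z-z^*\|<1$.

**Lemma 3.3.** *Fix at most $Kn/50$ points. Let at least $K/2$ of the labels be independent and uniformly distributed, the others being fixed. Then the probability that one of the points satisfies $\|z-z^*\|<1$ is less than $1/5$.*

*Proof.* Each $z$ is within distance $1$ of at most one point of $2\pi\mathbb Z^q$. In a sum of $k$ uniform labels, the block of the first $q-2$ coordinates and the last two coordinates are mutually independent. The block takes any given value with probability at most $1/(q-2)$. Each of the last two coordinates is binomial, and takes any given value with probability at most $k^{-1/2}$. So $z^*$ takes any given value with probability at most $1/((q-2)k)\le8/(Kn)$. A union bound finishes the proof. □

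### 3.2. Deterministic methods

**Theorem 3.4.** *There are absolute constants $C,n_0$ such that, for $n\ge n_0$, $1\le c\le n/2$ and $h\ge C$, no deterministic method succeeds on all of $\mathcal E(n,c,h)$ with $\mathrm{NT}\le nh/C$.*

*Proof.* Take $N=p+1$, and let $b$ be the last coordinate vector. Every unit vector $u\in R^p$ defines a gate of length $1$ by

$$A_1=A_0+(b-A_0u)u^T.$$

Indeed, the convex combinations of $A_0$ and $A_1$ have singular values in $[1/\sqrt2,1]$. Moreover, $A_1v=A_0v$ whenever $v\perp u$.

Run the method on $F^\circ$ with budget $Kp/10$, choosing the gates during the run. Call a gate *free* until its slab receives a Jacobian evaluation or a $p$th function evaluation. While the gate is free, answer in its slab as though $\Gamma(y)\perp u$. These answers depend on neither $u$ nor the label.

When a gate ceases to be free, choose $u$ orthogonal to the at most $p-1$ earlier vectors $\Gamma(y)$ from its slab. Fix any label, and answer truthfully from then on. At the end of the run, choose $u$ in the same way for each free gate.

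All answers are now correct for $F^\circ$, whatever labels the free gates receive. Each gate that is not free has cost at least $p$, so more than $K/2$ gates are free. Including the output, the run has at most $Kn/50$ points. By Lemma 3.3, the remaining labels can be chosen so that all these points satisfy $\|z-z^*\|\ge1$.

By (P1), the method has the same run on $F$, and it does not succeed within the budget. Now use (3.2) with $T=1$. □

### 3.3. Properties of random rotations

A single random function evaluation would reveal the vector $u$ in the preceding proof. We need gates that resist such evaluations. Put

$$c'=\min\{c,\lfloor10^{-10}p\rfloor\},\quad N=p+c',\quad\kappa=c'/N,\quad T=\lceil5000\log(1/\kappa)\rceil,$$

$$\delta=10^{-6},\qquad Q=\lfloor10^{-14}p\rfloor.$$

Then $\kappa\le10^{-10}$ and $T=O(\log(n/c))$. Identify $R^p$ with the first $p$ coordinates of $R^N$. Let $\Pi$ be the projection onto the other $c'$ coordinates, and let $b$ be the first coordinate vector.

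Let $\mu_d$ be the probability measure on $SO(d)$ whose density with respect to Haar measure is proportional to $\det(I+R)^{400N}$. It is invariant under orthogonal conjugation. The factorization in the next lemma is known (see [18]); we include its short proof.

**Lemma 3.5.** *Let $R\sim\mu_d$ with $N/2+1\le d\le N$, and let $e$ be a unit vector. Write $Re=\cos\vartheta\,e+\sin\vartheta\,\xi$, where $\xi\perp e$ is a unit vector and $0\le\vartheta\le\pi$. Let $Z$ be the rotation in the plane of $e,\xi$ that takes $e$ to $Re$, and write $R=ZR'$.*

*Then $\vartheta$, $\xi$ and $R'$ are independent. The vector $\xi$ is uniform on the unit sphere of $e^\perp$, and $R'$ fixes $e$ and has law $\mu_{d-1}$ on $e^\perp$. Except with probability $2\exp(-10^{-5}N)$,*

$$0\le\cos\vartheta\le0.999,\qquad\sin^2\vartheta\ge10^{-3}. \tag{3.3}$$

*If $d=N$, then $\|R-I\|\le1$ except with probability $e^{-N}$.*

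*Proof.* Under Haar measure, $Re$ is uniform and $R'$ is an independent Haar matrix on $e^\perp$. With $t=\cos\vartheta$ and $w=\sin\vartheta\,\xi$, we have

$$R=\begin{pmatrix}t&-w^TR'\\ w&\big(I-\frac{ww^T}{1+t}\big)R'\end{pmatrix}.$$

A Schur complement gives $\det(I+R)=(1+t)\det(I+R')$, the last determinant being taken on $e^\perp$. So the density factors, which proves the first assertions.

It also follows that $Y=\sin^2(\vartheta/2)$ has the beta distribution with parameters $(d-1)/2$ and $400N+(d-1)/2$. Its mean lies in $[1/1602,1/800]$. A beta variable with parameters $a,a'$ deviates from its mean by at least $\varepsilon$ in a given direction with probability at most $\exp(-2(a+a'+1)\varepsilon^2)$ [16]. Hence

$$\mathbb P(Y<1/2000)\le\exp(-10^{-5}N),\qquad\mathbb P(Y>1/16)\le e^{-3N}.$$

This gives (3.3). The second bound also shows that $\|Re-e\|\le1/2$ except with probability $e^{-3N}$. Applying it on a $\frac12$-net of the sphere with at most $5^N$ points proves the last assertion. □

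Let $R_1,\dots,R_T$ be independent with law $\mu_N$. Put $U_k=R_k\cdots R_1$ and $U_0=I$.

**Lemma 3.6.** *Let orthonormal vectors $v_1,\dots,v_Q\in R^p$ be chosen successively, each as a function of the products $U_kv_i$, $k\le T$, with the earlier vectors. For large $N$,*

$$\mathbb P\Big(\sum_{i=1}^Q\langle b,U_Tv_i\rangle^2\ge\delta/2\Big)\le2\exp(-10^{-11}N).$$

The proof follows a known vector $w$ that indicates the most useful next query. Querying in that direction moves part of $w$ into the range of $\Pi$, where no query is allowed. This limits the total progress.

*Proof.* **Step 1: the conditional distribution.** Let $\mathcal V_i=\operatorname{span}(v_1,\dots,v_i)$. We reveal slightly more than the answers, and maintain a representation

$$U_k=Y_kR_k'\cdots R_1'\qquad(1\le k\le T). \tag{3.4}$$

After $i$ queries, the orthogonal matrices $Y_k$ are known. The $R_k'$ are conditionally independent, fix $\mathcal V_i$, and have law $\mu_{N-i}$ on $\mathcal V_i^\perp$. Initially $Y_k=I$.

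Let $e=v_{i+1}$. For $k=1,\dots,T$ in turn, use Lemma 3.5 to factor

$$(Z_1\cdots Z_{k-1})^TR_k'(Z_1\cdots Z_{k-1})=Z_kR_k''.$$

By conjugation invariance, the left side has law $\mu_{N-i}$ and is independent of the preceding factors. So all the $Z_k$ and $R_k''$ are independent, and

$$R_k'\cdots R_1'=Z_1\cdots Z_kR_k''\cdots R_1''.$$

Reveal the $Z_k$ and replace $Y_k$ by $Y_kZ_1\cdots Z_k$. This restores (3.4), and the answers $U_ke=Y_ke$ are known.

Let $w$ be the projection of $Y_T^Tb$ onto $\mathcal V_i^\perp$, so that $\|w\|\le1$. During the query $e$, the matrices $Z_1^T,\dots,Z_T^T$ are applied to $w$ in this order. The final component along $e$ equals $\langle b,U_Te\rangle$, and it is then removed from $w$.

The $QT$ rotation angles have laws that do not depend on the past, so they may be drawn in advance. We condition on them and assume that all satisfy (3.3).

**Step 2: one rotation.** For a rotation $Z$ with data $\vartheta,\xi$, put

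$$\alpha=\langle e,w\rangle,\quad\zeta_1=\langle\xi,w\rangle,\quad\zeta_2=\langle\xi,\Pi w\rangle,\quad\zeta_3=\|\Pi\xi\|^2.$$

Then $Z^Tw=\alpha^+e+(w-\alpha e)+\eta\xi$, where

$$\alpha^+=\alpha\cos\vartheta+\zeta_1\sin\vartheta,\qquad\eta=-\alpha\sin\vartheta-(1-\cos\vartheta)\zeta_1. \tag{3.5}$$

Since $\Pi e=0$, the quantity $\|\Pi w\|^2$ changes by

$$2\eta\zeta_2+\eta^2\zeta_3\ge\frac{\alpha^2\zeta_3}{2000}-2\alpha\zeta_2\sin\vartheta-2\zeta_1^2-\zeta_2^2.$$

Removing the component along $e$ does not change it, and it always lies in $[0,1]$. Summing over all $QT$ rotations gives

$$\frac1{2000}\sum\alpha^2\zeta_3\le1+2\sum\alpha\zeta_2\sin\vartheta+\sum(2\zeta_1^2+\zeta_2^2). \tag{3.6}$$

**Step 3: a bound on $\Lambda=\sum\alpha^2$.** Given the past, $\xi$ is uniform on the unit sphere of a space of dimension $d\in[N/2,N]$ that contains the range of $\Pi$. For convex $\Phi$, Jensen's inequality gives $\mathbb E\Phi(\xi\xi^T)\le\mathbb E\Phi(gg^T/d)$, where $g$ is standard Gaussian on that space. We obtain the conditional bounds

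$$\mathbb Ee^{t\zeta_2}=\mathbb E\cosh(t\zeta_2)\le e^{t^2/N}\quad(t\in R),$$

$$\mathbb Ee^{t\zeta_j^2}\le(1-4t/N)^{-1/2}\le e^{4t/N}\quad(j=1,2,\ 0\le t\le N/8), \tag{3.7}$$

$$\mathbb Ee^{-t\zeta_3}\le(1+2t/N)^{-c'/2}\le e^{-\kappa t/2}\quad(0\le t\le N/2).$$

Apply these with $t=\kappa N\alpha\sin\vartheta/16000$, $t=N/8$ and $t=N\alpha^2/2$, respectively. By Markov's inequality for the resulting exponential supermartingales, except with probability $4e^{-N}$,

$$\sum\alpha\zeta_2\sin\vartheta\le\frac{\kappa\Lambda}{16000}+\frac{16000}\kappa,\qquad\sum\zeta_j^2\le2T+8\ \ (j=1,2),\qquad\sum\alpha^2\zeta_3\ge\frac{\kappa\Lambda}2-2.$$

Substituting in (3.6) gives $\kappa\Lambda/8000\le26+6T+32000/\kappa$. Hence

$$\Lambda\le10^9T/\kappa^2. \tag{3.8}$$

**Step 4: the total progress.** Put $\rho=0.999$, and index the $k$th rotation of query $i$ by $(i,k)$. From (3.5) and the Cauchy-Schwarz inequality,

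$$\langle b,U_Tv_i\rangle^2\le2\rho^{2T}\alpha_{i,1}^2+2000\sum_{k=1}^T\rho^{T-k}(\zeta_1)_{i,k}^2.$$

We have $T\rho^T\le1000$ and $\rho^T\le\kappa^5$. By (3.8), the first terms add up to at most $2\cdot10^{12}\kappa^3\le\delta/4$.

For the second terms, use (3.7) with $t=\rho^{T-k}N/8$. Except with probability $\exp(-10^{-11}N)$, they add up to at most

$$16000\,(500Q+10^{-11}N)/N\le0.24\,\delta.$$

The total is less than $\delta/2$. The other exceptional events have probability at most $4e^{-N}+2QT\exp(-10^{-5}N)$, and $T=O(\log N)$. This proves the lemma. □

In general $b$ does not lie in $U_TR^p$. The next lemma corrects this, and hides the correction under Gaussian noise.

**Lemma 3.7.** *For large $N$ there is a random gate of length $T+1$ with the following property. Suppose that at most $Q$ vectors $v\in R^p$ with $\|v\|\le2$ are chosen successively, each being answered by $A_0v,\dots,A_{T+1}v$. Then the probability that one of them satisfies $\langle u,v\rangle\ge1/4$ is at most $1/100$.*

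*Proof.* For $k\le T$, let $A_k$ be the restriction of $U_k$ to $R^p$. Put

$$u=A_T^Tb,\qquad\hat u=u/\|u\|,\qquad r=b-A_Tu.$$

Then $\|r\|^2=1-\|u\|^2=\|\Pi U_T^Tb\|^2$. The law of $U_T^Tb$ is invariant under rotations that fix $b$, so $\mathbb E\|r\|^2\le c'/(N-1)\le2\kappa$. Thus the event $\mathcal B=\{\|r\|^2\le20\kappa\}$ has probability at least $0.9$.

Let $G\in R^{N\times p}$ be an independent standard Gaussian matrix. With $\varepsilon=1/(12\sqrt N)$, set

$$A_{T+1}=A_T+\varepsilon G(I-\hat u\hat u^T)+r\hat u^T/\|u\|.$$

Then $A_{T+1}u=b$. Suppose that $\mathcal B$ occurs, $\|G\|\le3\sqrt N$, and $\|R_k-I\|\le1$ for all $k$. Then $\|A_{T+1}-A_T\|\le1/2$ and $\langle R_kw,w\rangle\ge\|w\|^2/2$ for all $w$, so Definition 3.1 is satisfied. By (2.9) and Lemma 3.5, this event has probability at least $1/2$. The gate is obtained by conditioning on it.

By Gram-Schmidt orthogonalization, we may assume that there are exactly $Q$ queries and that they are orthonormal. It then suffices to bound the probability of

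$$\mathcal A=\Big\{\sum_i\langle\hat u,v_i\rangle^2>\delta\Big\},$$

because $\langle u,v\rangle\ge1/4$ for an original query forces this sum to be at least $1/64$.

Let $\mathbb P_1$ be the law just defined, before conditioning. Let $\mathbb P_0$ be the law obtained by using $A_{T+1}=A_T+\varepsilon G$ instead. Under $\mathbb P_0$, the matrix $G$ is merely independent randomness. Since $\langle u,v_i\rangle=\langle b,U_Tv_i\rangle$, Lemma 3.6 gives

$$\mathbb P_0(\mathcal A\cap\mathcal B)\le2\exp(-10^{-11}N). \tag{3.9}$$

Now fix $U=(U_1,\dots,U_T)$ in $\mathcal B$. Then $\mathbb P_1$ is $\mathbb P_0$ conditioned on

$$G\hat u=\bar r:=r/(\varepsilon\|u\|),\qquad\|\bar r\|^2\le5760\kappa N.$$

Stop before answering the first query that takes $t_i=\sum_{j\le i}\langle\hat u,v_j\rangle^2$ above $\delta$, or after $Q$ queries if there is none. The answers obtained so far determine whether $\mathcal A$ occurs. Append one more unit query, orthogonal to those answered, that makes the sum exactly $\delta$. This is possible because the remaining space has dimension at least two.

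Put $m_i=\sum_{j\le i}\langle\hat u,v_j\rangle Gv_j$, and let $\phi_t$ be the density of $\mathcal N(0,tI)$ on $R^N$. Under $\mathbb P_0$, each $Gv_i$ is conditionally standard Gaussian. Given the first $i$ answers, $G\hat u$ has law $\mathcal N(m_i,(1-t_i)I)$. By Bayes' formula, the conditional likelihood ratio of the $i$th answer is

$$\phi_{1-t_i}(\bar r-m_i)/\phi_{1-t_{i-1}}(\bar r-m_{i-1}).$$

The product telescopes to $\mathcal L=\phi_{1-\delta}(\bar r-\bar m)/\phi_1(\bar r)$, where $\bar m$ is the final value of $m_i$.

For every $y$, the sequence $\exp(\sqrt{-1}\langle y,m_i\rangle+t_i\|y\|^2/2)$ is a bounded martingale under $\mathbb P_0$. Hence $\bar m\sim\mathcal N(0,\delta I)$. A Gaussian integral gives

$$\mathbb E_0(\mathcal L^2\mid U)=(1-\delta^2)^{-N/2}\exp\Big(\frac{\delta\|\bar r\|^2}{1+\delta}\Big)\le\exp(2\cdot10^{-12}N).$$

By (3.9) and the Cauchy-Schwarz inequality, $\mathbb P_1(\mathcal A\cap\mathcal B)^2\le2\exp(-8\cdot10^{-12}N)$. The conditioning that defines the gate at most doubles this probability, and the lemma follows. □

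### 3.4. The optimal total cost

Let $\mathrm{NT}^{\rm det}(n,c,h)$ be the least budget within which some deterministic method succeeds on every problem in $\mathcal E(n,c,h)$. Define $\mathrm{NT}^{\rm ran}(n,c,h)$ in the same way for randomized methods, requiring success with probability at least $1/2$ on every problem.

**Theorem 3.8.** *There are absolute constants $C,n_0$ such that the following hold for $n\ge n_0$ and $1\le c\le n/2$.*

*(a) If $h\ge C$, then*

$$\frac{nh}C\le\mathrm{NT}^{\rm det}(n,c,h)\le Cnh.$$

*(b) If $h\ge C\log(n/c)$, then*

$$\frac{nh}{C\log(n/c)}\le\mathrm{NT}^{\rm ran}(n,c,h)\le\frac{Cnh}{\log(n/c)}.$$

*Proof.* Part (a) follows from (2.5) and Theorem 3.4. For the upper bound in (b), use (2.5) if $n/c<\nu_0$. Otherwise use Theorem 2.6, and stop the algorithm at twice the bound on its expected cost.

For the lower bound, build (3.1) from $K$ independent gates given by Lemma 3.7 and from independent uniform labels. By averaging, it suffices to show that every deterministic method with budget $KQ/4$ succeeds on this random system with probability less than $1/2$.

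Run the method on $F^\circ$. Call a gate *heavy* if its slab receives a Jacobian evaluation or more than $Q$ function evaluations, and *light* otherwise. At most $K/4$ gates are heavy.

Fix an index $j$, all the other gates, and all labels. We can simulate the method by answering each function evaluation in the $j$th slab from the products $A_k\Gamma(y)$, with the cutoff in $F^{(3)}$ set to zero. We stop at the first Jacobian evaluation in this slab, or after $Q$ function evaluations in it. The simulation is exact until the gate is opened. By Lemma 3.7, the $j$th gate is therefore both light and opened with probability at most $1/100$.

Markov's inequality shows that, with probability at least $0.96$, at most $K/4$ light gates are opened. In that case at least $K/2$ gates remain unopened.

By (P2), changing the labels of unopened gates does not change the run. So these labels are independent and uniform, conditionally on the gates, the run and the labels of the opened gates. Including the output, the run has at most $Kn/50$ points. By Lemma 3.3, with probability at least $0.96\cdot0.8>1/2$, all of them satisfy $\|z-z^*\|\ge1$. By (P1), the run on $F$ is then the same, and it does not succeed.

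The gates have length $O(\log(n/c))$, and $Q$ is of order $n$. By (3.2), the budget $KQ/4$ is at least a constant multiple of $nh/\log(n/c)$. □

## 4. Concluding remarks

For fixed corank, such as $c=1$ or $c=2$, Theorem 3.8 shows that randomization lowers the optimal cost by a factor of order $\log n$. If $c$ is proportional to $n$, plain LM continuation is optimal up to a constant even among randomized methods.

The deterministic conclusion does not depend on the particular weight in (1.4). If a Jacobian costs $W$ function values, where $1\le W\le n$, then $\mathrm{NF}+W\cdot\mathrm{NJ}\ge(W/n)\mathrm{NT}$. The optimal deterministic cost is therefore of order $Wh$.

These are worst-case results for the global phase. They do not conflict with the higher local orders or the observed savings in [8–10]. Assumption 2.1 requires the whole homotopy to be solvable, and the test problems in [10] need not satisfy it. Our hard systems are regular only near the sets $X_t$, so the lower bounds are not claimed for the smaller class of systems that are regular everywhere. Products with $J^T$ are not counted as cheap evaluations.

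Finally, Algorithm RMLM establishes the evaluation count in exact arithmetic. Its constants are large, its difference steps can be very small, and it has not been tested numerically. A numerically stable method with the same cost remains to be found.

## References

[1] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, Berlin, 1990.

[2] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program. **137** (2013), 155–165.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, Proc. Conference on Learning Theory, 2020.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[5] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

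[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] N. Doikov, E. M. Chayti, and M. Jaggi, *Second-order optimization with lazy Hessians*, Proc. International Conference on Machine Learning, 2023, pp. 8138–8161.

[8] J. Fan, *The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence*, Math. Comp. **81** (2012), 447–466.

[9] J. Fan, *A Shamanskii-like Levenberg-Marquardt method for nonlinear equations*, Comput. Optim. Appl. **56** (2013), 63–80.

[10] J. Fan, *Accelerating the modified Levenberg-Marquardt method for nonlinear equations*, Math. Comp. **83** (2014), 1173–1187.

[11] J. Fan and Y. Yuan, *On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption*, Computing **74** (2005), 23–39.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. **53** (2011), 217–288.

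[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

[14] K. Levenberg, *A method for the solution of certain nonlinear problems in least squares*, Quart. Appl. Math. **2** (1944), 164–168.

[15] C. Liu, L. Luo, and J. C. S. Lui, *An enhanced Levenberg-Marquardt method via Gram reduction*, arXiv:2412.08561, 2024.

[16] O. Marchal and J. Arbel, *On the sub-Gaussianity of the Beta and Dirichlet distributions*, Electron. Commun. Probab. **22** (2017), no. 54.

[17] D. W. Marquardt, *An algorithm for least-squares estimation of nonlinear parameters*, J. Soc. Indust. Appl. Math. **11** (1963), 431–441.

[18] Yu. A. Neretin, *Hua-type integrals over unitary groups and over projective limits of unitary groups*, Duke Math. J. **114** (2002), 239–266.

[19] Yu. Nesterov, *Modified Gauss-Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw. **22** (2007), 469–483.

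[20] G. Schulz, *Iterative Berechnung der reziproken Matrix*, Z. Angew. Math. Mech. **13** (1933), 57–59.

[21] S. Ulm, *On iterative methods with successive approximation of the inverse operator* (Russian), Izv. Akad. Nauk Est. SSR **16** (1967), 403–411.

[22] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, Topics in Numerical Analysis, Comput. Suppl., vol. 15, Springer, Vienna, 2001, pp. 239–249.

[23] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
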